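# A SHORT PROOF OF SPALL'S BIAS BOUND FOR THE SIMULTANEOUS PERTURBATION GRADIENT APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of Theorem 1 of Spall [1987], which bounds the bias of a two-evaluation gradient approximation by an explicit series of order $\delta^2$. The perturbation components are independent, symmetric, and at most $\delta$ in magnitude, with integrable reciprocals. Spall's growth condition on the derivatives is imposed along the segment between the evaluation points, where the original proof also uses it. The error is split into one mean-zero term and one integral that obeys the required bound almost surely, so no expectation of a series is needed. The same splitting gives a sharp bound, linear in the dimension, when the third derivatives are continuous and bounded on the whole perturbation cube.

## 1. INTRODUCTION

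Simultaneous perturbation stochastic approximation seeks a zero of the gradient $s=\partial L/\partial\theta$ of a function $L$ of $p$ variables, using two values of $L$ per iteration. The method was introduced in Spall [1987]. Its main justification there is Theorem 1, an explicit series bound on the bias of the gradient approximation. That theorem is proved by expanding the error in monomials, counting those with mean zero, and passing the expectation through the series by dominated convergence.

The shorter argument now in common use goes back to Spall [1992, Lemma 1]. It stops the expansion at third order and bounds the remainder in absolute value (for similar expansions see, e.g., Hu et al. [2016] or Li and Spall [2026]). It does not, however, recover the 1987 bound. For some perturbations admitted in 1987, it does not even recover the order $\delta^2$.

The aim here is a short proof that loses neither. To treat the $j$th component of the approximation, we subtract from its numerator the value that the numerator would have if the $j$th perturbation were zero. This does not change the mean. What is left is a difference quotient in one variable, to which the fundamental theorem of calculus applies.

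The ingredients have precedents. Subtracting a term that does not affect the mean is the "baseline" device of Williams [1992]. Flaxman, Kalai, and McMahan [2005] express the mean of a gradient estimate with spherical perturbations as an averaged gradient. Closest to the identity used here is Ohzeki [2026, Theorem 1], which computes the mean of the approximation on each Fourier mode for Bernoulli perturbations. The contribution of this paper is the use of a pathwise identity to obtain Spall's bound for his whole class of perturbations.

Section 2 sets out the conditions. Section 3 contains the proof, a refinement, and a comparison with the earlier arguments. Section 4 works two examples, and Section 5 concludes.

## 2. OVERVIEW OF THE GRADIENT APPROXIMATION

### 2.1 The Estimate, $\hat s(\cdot)$

The perturbation $\Delta\in R^p$ is drawn independently of the current iterate. We condition on that iterate throughout and call its value $\theta$. The estimate and its error have components

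$$\hat s_j=\frac{L(\theta+\Delta)-L(\theta-\Delta)}{2\Delta_j},\qquad e_j=\hat s_j-s_j(\theta). \tag{2.1}$$

### 2.2 Regularity Conditions

We assume that

$$\begin{gathered}\Delta_1,\ldots,\Delta_p\ \text{are independent and symmetric about }0,\\ 0<|\Delta_i|\le\delta\ \text{a.s.},\qquad E\big(|\Delta_i|^{-1}\big)<\infty\qquad(i=1,\ldots,p).\end{gathered} \tag{2.2}$$

The last requirement is weaker than Spall's condition $|\Delta_i|^{-1}\le M(\delta)=O(\delta^{-2})$.

One point of interpretation needs mention. Spall displays his derivative bounds at $\theta\pm\Delta$. His proof also applies them at $\theta$ and at the intermediate points in the Taylor remainder. We therefore state them on the segment

$$S=\{\theta+u\Delta:\ -1\le u\le1\}.$$

With bounds at the endpoints alone the assertion would be false (Subsection 4.1). Theorem 1 assumes no derivative bounds off these segments.

## 3. THE BIAS IN $\hat s(\cdot)$

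### 3.1 Introduction

Write $\partial_j=\partial/\partial x_j$ and $\|x\|_1=\sum_i|x_i|$. The $m$th-order partial derivatives of $L$ are denoted by $L^{(m)}_{i_1\ldots i_m}$, and

$$L^{(m)}(\theta)x^{[m]}=\sum_{i_1,\ldots,i_m}L^{(m)}_{i_1\ldots i_m}(\theta)\,x_{i_1}\cdots x_{i_m}.$$

For a fixed index $j$ and $0\le t\le1$, let $\Delta^t$ be the vector $\Delta$ with its $j$th component replaced by $t\Delta_j$. Thus $\Delta^1=\Delta$, the vector $\Delta^0$ is independent of $\Delta_j$, and $\|\Delta^t\|_1\le(p-1+t)\delta$ a.s.

### 3.2 Theorems and Corollaries

**Theorem 1** (Spall [1987]). *Assume (2.2). Let $L$ be infinitely differentiable on an open set that a.s. contains $S$. Suppose that, a.s., for all $m\ge1$ and all indices,*

$$|L^{(m)}_{i_1\ldots i_m}|\le\beta(m)\quad\text{on }S, \tag{3.1}$$

*where, for some $\epsilon>0$,*

$$\beta(m)=O\big(m!/(p\delta+\epsilon)^m\big)\qquad(m\to\infty). \tag{3.2}$$

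*Then for $j=1,\ldots,p$,*

$$|Ee_j|\le b(\delta)\equiv\delta^{-1}\sum_{m=3,5,\ldots}\big[(p\delta)^m-((p-1)\delta)^m\big]\frac{\beta(m)}{m!}, \tag{3.3a}$$

*and, with $p$ and $\beta(\cdot)$ held fixed,*

$$b(\delta)=O(\delta^2)\qquad(\delta\to0). \tag{3.3b}$$

*Proof.* Introduce the odd part of the Taylor series of $L$, and a majorant for its nonlinear terms:

$$F(x)=\sum_{m=1,3,\ldots}\frac{L^{(m)}(\theta)x^{[m]}}{m!},\qquad g(r)=\sum_{m=3,5,\ldots}\frac{\beta(m)r^m}{m!}.$$

The Lagrange remainders for $L(\theta\pm\Delta)$ are at most $\beta(m)(p\delta)^m/m!\to0$ in magnitude, so $\hat s_j=F(\Delta)/\Delta_j$ a.s. Each first partial derivative of the degree-$m$ term of $F$ is at most $\beta(m)\|x\|_1^{m-1}/(m-1)!$ in magnitude. By (3.2), we may therefore differentiate termwise for $\|x\|_1<p\delta+\epsilon$, and

$$|\partial_jF(x)-s_j(\theta)|\le g'(\|x\|_1). \tag{3.4}$$

The fundamental theorem of calculus in the $j$th variable gives

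$$e_j=\frac{F(\Delta^0)}{\Delta_j}+\int_0^1\big[\partial_jF(\Delta^t)-s_j(\theta)\big]\,dt. \tag{3.5}$$

The first term has mean zero, since $F(\Delta^0)$ is bounded and independent of $\Delta_j$, and $E(1/\Delta_j)=0$. By (3.4) and the monotonicity of $g'$, the second term is a.s. bounded in magnitude by

$$\int_0^1g'\big((p-1+t)\delta\big)\,dt=\frac{g(p\delta)-g((p-1)\delta)}{\delta}=b(\delta).$$

This proves (3.3a). Finally, $b(\delta)/\delta^2$ is a convergent power series in $\delta$ with nonnegative coefficients, so it stays bounded as $\delta$ decreases. This proves (3.3b). *Q.E.D.*

The closed forms in Spall's Corollaries 1-1 and 1-2 amount to summing $g$.

**Corollary 1-1.** *Under the conditions of Theorem 1, with $c,\rho>0$, the bound is $[g(p\delta)-g((p-1)\delta)]/\delta$, where*

$$g(r)=\begin{cases}c\,[\sinh(\rho r)-\rho r]&\text{if }\beta(m)=c\rho^m,\\[2pt] c\,(\rho r)^3/[1-(\rho r)^2]&\text{if }\beta(m)=c\rho^m m!\ \text{ and }\ p\rho\delta<1.\end{cases}$$

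*Proof.* These are the hyperbolic sine and geometric series. *Q.E.D.*

*Note.* The Taylor series serves only to define and control $F$ off the segments. Suppose instead that $L$ is of class $C^3$ near the cube $Q=\theta+[-\delta,\delta]^p$, with all third partial derivatives bounded in magnitude by $\beta(3)$ on $Q$. Then no series is needed, for we may take

$$F(x)=\tfrac12[L(\theta+x)-L(\theta-x)],\qquad \partial_jF(x)=\tfrac12[s_j(\theta+x)+s_j(\theta-x)]. \tag{3.6}$$

Taylor's formula for $s_j$ gives (3.4) on $[-\delta,\delta]^p$ with $g(r)=\beta(3)r^3/6$. Hence (3.5) bounds the bias by the first term of (3.3a) alone.

Footnote 3 of Spall [1987] suggests that a finer count of monomials would reduce the bound. When derivative bounds hold on the cube, (3.5) gives the best constant without any counting. This refinement is not needed for Theorem 1.

**Theorem 2.** *Assume (2.2) and fix $j$. Let $L$ be of class $C^3$ on a neighborhood of $Q$, with $|L^{(3)}_{jii}|\le B$ on $Q$ for $i=1,\ldots,p$. Then*

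$$|Ee_j|\le\frac{(3p-2)B\delta^2}{6}. \tag{3.7}$$

*Equality holds when $L(\theta+x)=B(x_1+\cdots+x_p)^3/6$ and every $\Delta_i=\pm\delta$.*

*Proof.* Take $F$ from (3.6) and put $h=\partial_jF$. Then $h(0)=s_j(\theta)$ and $|\partial_i^2h|\le B$ on $[-\delta,\delta]^p$. Identity (3.5) holds for this $F$, so

$$Ee_j=\int_0^1\big[Eh(\Delta^t)-h(0)\big]\,dt. \tag{3.8}$$

Fix $t$ and write $X=\Delta^t$. In the manner of Lindeberg [1922], introduce the components one at a time: let $Y_0=0$ and $Y_i=(X_1,\ldots,X_i,0,\ldots,0)$. By Taylor's formula,

$$h(Y_i)-h(Y_{i-1})=X_i\,\partial_ih(Y_{i-1})+R_i,\qquad |R_i|\le BX_i^2/2.$$

The first term on the right has mean zero, because $X_i$ has mean zero and is independent of $Y_{i-1}$. Summing over $i$ gives

$$|Eh(\Delta^t)-h(0)|\le B\delta^2(p-1+t^2)/2,$$

and integration over $t$ gives (3.7). In the stated example, $h(x)=B(\sum_ix_i)^2/2$. The integrand in (3.8) is then exactly $B\delta^2(p-1+t^2)/2$. *Q.E.D.*

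### 3.3 Comparison with Earlier Proofs

The proof of Theorem 1 shares its first step with the original, namely that the Taylor series represents $L$ at $\theta\pm\Delta$. The original then sorts the $p^m$ monomials of each order into two classes and estimates their expectations. It builds a dominating function from $M(\delta)$ to interchange sum and expectation, and it applies L'Hôpital's rule twice. None of these steps occurs above. The only expectation computed is that of $F(\Delta^0)/\Delta_j$, and the two arguments $(p-1)\delta$ and $p\delta$ in the bound appear as the endpoints of an integral.

The third-order argument described in Section 1 yields, in the present notation,

$$|Ee_j|\le\frac{\beta(3)}{6}\,E\,\frac{\|\Delta\|_1^3}{|\Delta_j|}. \tag{3.9}$$

For $\Delta_i=\pm\delta$, the right side is $p^3\beta(3)\delta^2/6$. This exceeds $b(\delta)$ for small $\delta$ whenever $p\ge2$ and $\beta(3)>0$. Subsection 4.2 shows that (3.9) can also have the wrong order. In the usual setting for that argument, with third derivatives bounded on a neighborhood containing $Q$, the Note above obtains the full bound from (3.5) and a second-order expansion of $s_j$.

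Finally, for $\Delta_i=\pm\delta$ and an independent $t$ uniform on $[0,1]$, the characteristic function of $\Delta^t$ is

$$\frac{\sin\delta\omega_j}{\delta\omega_j}\prod_{i\ne j}\cos\delta\omega_i.$$

This is the multiplier found by Ohzeki [2026], whose result is thus the Fourier form of (3.8) in the Bernoulli case. The weights behind (3.7), $1/6$ for coordinate $j$ and $1/2$ for each other coordinate, also appear in his expansion for small $\delta$ and in the asymptotic bias in Spall [1992].

## 4. EXAMPLES

### 4.1 A Case with $p=1$

This example shows why (3.1) cannot be confined to the endpoints of $S$. Fix $\delta>0$, and let $\theta=0$, $\Delta=\pm\delta$, and

$$L(u)=10\delta^2u^3-u^5.$$

Then $L'''(\pm\delta)=0$ and $L^{(5)}=-120$. Endpoint bounds would permit $\beta(3)=0$, $\beta(5)=120$, and $\beta(m)=0$ for $m>5$, giving $b(\delta)=\delta^4$. But $s(0)=0$ and $\hat s=9\delta^4$, so the bias is $9\delta^4$.

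### 4.2 A Case with $p=2$

This example shows what the first term of (3.5) removes. Let $0<\delta\le1$, $\Delta_1=\pm\delta^2$, and $\Delta_2=\pm\delta$, which Spall's conditions allow with $M(\delta)=\delta^{-2}$. Take $\theta=0$ and $L(u)=(u_1+u_2)^3/6$, with $\beta(1)=\beta(2)=2$, $\beta(3)=1$, and $\beta(m)=0$ for $m>3$. Then (3.5) reads

$$e_1=\frac{\Delta_2^3}{6\Delta_1}+\frac{3\Delta_2^2+3\Delta_1\Delta_2+\Delta_1^2}{6}.$$

The first term has magnitude $\delta/6$ but mean zero, and the exact bias is $\delta^2/2+\delta^4/6$. Theorem 1 gives the bound $7\delta^2/6$, and Theorem 2 gives $2\delta^2/3$. The bound (3.9), which ignores this cancellation, gives only $\delta(1+\delta)^3/6$.

## 5. CONCLUDING REMARKS

Under the conditions of Theorem 1, each component of the error lies almost surely within $b(\delta)$ of an explicit mean-zero variable, and Spall's bias bound follows at once. The reciprocals $1/\Delta_j$ need only be integrable, since their size does not enter the bound. Their size can still affect the variance through the first term of (3.5). Neither the variance nor the convergence of the iterates has been treated here.
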